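\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Ch}{\operatorname{Ch}^{\ast}}
\newcommand{\Cost}{\operatorname{Cost}}
\begin{document}
\title[Existence of supermodular transport plans]{Sharp Limits to the Existence of Upper Continuous Supermodular Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Kantorovich's problem on two compact metric spaces when both the
marginals and the plans are upper continuous supermodular capacities on the
Borel sets. We prove that every pair of marginals admits a plan if and only if
both spaces are countable or one of them has at most two points. On every
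uncountable space there is even a line segment of such capacities no two
distinct members of which admit a plan. We also prove that every feasible
problem with continuous cost has a solution if and only if both spaces are
finite or one of them is a singleton.
\end{abstract}
\maketitle

\section{Introduction}

The transport problem of Kantorovich \cite{K} rests on two elementary facts. Any
two Borel probability measures on compact metric spaces $X$ and $Y$ are the
marginals of a probability measure on $X\times Y$, and among these transport
plans there is one that minimizes the integral of a given continuous cost. See
Villani \cite{V} for the theory that starts from here.

Gal and Niculescu \cite{GN} posed the same problem for the capacities of Choquet
\cite{Ch}. Let $\Ch(X)$ be the set of supermodular capacities on the Borel
$\sigma$-algebra $\mathcal{B}(X)$ that are upper continuous, that is, continuous
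along all decreasing sequences of Borel sets. For $\mu\in\Ch(X)$ and
$\nu\in\Ch(Y)$, let $\Pi^{\ast}(\mu,\nu)$ be the set of all
$\pi\in\Ch(X\times Y)$ such that
\[
\pi(A\times Y)=\mu(A)\quad\text{and}\quad\pi(X\times B)=\nu(B)
\quad\text{for all }A\in\mathcal{B}(X),\ B\in\mathcal{B}(Y).
\]
Given a continuous function $c:X\times Y\to[0,\infty)$, one minimizes the Choquet
integral
\[
\Cost(\pi)=(C)\int_{X\times Y}c\,d\pi=\int_{0}^{\infty}\pi(\{c\geq t\})\,dt.
\]
Theorem 3 of \cite{GN} asserts that the minimum over $\Pi^{\ast}(\mu,\nu)$ exists
provided that this set is nonempty. Whether it can be empty is not decided there.

Later work suggests that the proviso might be superfluous. On finite spaces, where
the transport of general capacities was studied by Ghossoub, Saunders and Zhang
\cite{GSZ} and by Torra \cite{T}, it is indeed so. This is the conjugate form of
a theorem of B\'{e}rczi, Geh\'{e}r, Imolay, Lov\'{a}sz, Maga and Schwarcz
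\cite[Theorem 3.3]{B1}: any two increasing submodular functions vanishing on
$\emptyset$ have a coupling of the same kind. They extend this result to infinite
ground sets, and they also construct universal submodular functions.

Our purpose is to show that the coupling theorem fails in the class $\Ch$, and to
find exactly the pairs of spaces on which each of Kantorovich's two facts
survives.

The finite obstructions closest to ours concern tensor products, which are far
more constrained than couplings, since their values are prescribed on all
rectangles. Las Vergnas \cite{LV} showed that the three-point line $U_{2,3}$ and
the V\'{a}mos matroid have no tensor product. More generally, a tensor product with
$U_{2,3}$ forces Ingleton's inequality; see \cite{B1}, Padr\'{o} \cite{P} and
B\'{e}rczi et al.\ \cite{B2}. The last paper also shows that the Fano and non-Fano
matroids have no tensor product. We borrow from these arguments. The new point is
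that upper continuity, combined with Baire category, can force a mere coupling to
behave in part like a tensor product.

Section 2 contains the background and Section 3 the category construction. The
main result is Theorem \ref{t1} in Section 4: $\Pi^{\ast}(\mu,\nu)$ is nonempty
for all marginals if and only if both spaces are countable or one has at most two
points. In Section 5 we construct a segment $(\nu_t)_{t\in[0,1]}$ in $\Ch(Y)$, for
any uncountable $Y$, with $\Pi^{\ast}(\nu_s,\nu_t)=\emptyset$ whenever $s\neq t$.
Consequently, this class has no universal source for Monge's problem. Section 6
characterizes the pairs of spaces on which all feasible problems have a solution.
It shows that Theorem 3 of \cite{GN} is false as stated, already when $X$ has two
points and $Y$ is a convergent sequence.

\section{Preliminaries on capacities and rank functions}

A \emph{capacity} on a measurable space is an increasing set function $\mu$ equal
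to $0$ on $\emptyset$ and to $1$ on the whole space. It is \emph{supermodular} if
$\mu(A)+\mu(B)\leq\mu(A\cup B)+\mu(A\cap B)$ for all $A,B$; the reverse inequality
defines \emph{submodular} set functions. All spaces are assumed nonempty.

\begin{definition}
A rank is a real-valued, increasing, submodular function on a ring of sets which
vanishes on $\emptyset$. It is normalized if its supremum is $1$. A $\sigma$-rank
is a rank on a $\sigma$-algebra that is continuous along increasing sequences. A
coupling of normalized ranks $f$ on $X$ and $g$ on $Y$ is a rank $h$ on $X\times Y$
with $h(A\times Y)=f(A)$ and $h(X\times B)=g(B)$. It is a $\sigma$-coupling if it
is a $\sigma$-rank.
\end{definition}

The conjugation $f(A)=1-\mu(X\setminus A)$ identifies $\Ch(X)$ with the normalized
$\sigma$-ranks on $\mathcal{B}(X)$, and $\Pi^{\ast}(\mu,\nu)$ with the
$\sigma$-couplings of the conjugates of $\mu$ and $\nu$. We shall work with the
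conjugates. Push-forwards and convex combinations of $\sigma$-ranks are
$\sigma$-ranks.

For a rank $r$ put $r(S\mid T)=r(S\cup T)-r(T)$. This is a rank in $S$ and is
nonincreasing in $T$. We say that $T$ \emph{spans} $S$ if $r(S\mid T)=0$; spanning
is transitive and compatible with finite unions. Sets $S_1,\dots,S_n$ are
\emph{independent} if $r(\bigcup S_i)=\sum r(S_i)$.

\begin{remark}\label{r1}
$(a)$ If $S_i'\subset S_i$ for $i=1,\dots,n$, then
\[
r\Big(\bigcup S_i\Big)-r\Big(\bigcup S_i'\Big)\leq\sum r(S_i\mid S_i').
\]
In particular, if the $S_i$ are independent, so are the $S_i'$.

$(b)$ If $R\subset S\cap T$, $r(S)+r(T)\leq r(S\cup T)+r(R)$ and $S$ spans $U$, then
$r(U\mid R)=r(U\mid T)$. The nontrivial inequality follows from
$r(S\cup U)+r(T\cup U)\geq r(S\cup T)+r(R\cup U)$.
\end{remark}

The next lemma is a variant of Choquet's construction of outer capacities
\cite{Ch}; compare also Lov\'{a}sz \cite[Lemma 6.4]{L}.

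\begin{lemma}\label{l1}
Let $\mathcal{G}$ be a family of subsets of a set $Z$, containing $\emptyset$ and
$Z$ and closed under finite intersections and countable unions. Let
$b:\mathcal{G}\to[0,\infty)$ be submodular and continuous along increasing
sequences, with $b(\emptyset)=0$, and let $\mathcal{N}$ be a $\sigma$-ideal. Then
\[
b^{\ast}(B)=\inf\{b(G):G\in\mathcal{G},\ B\setminus G\in\mathcal{N}\}
\]
is a $\sigma$-rank on the subsets of $Z$.
\end{lemma}

\begin{proof}
Clearly $b^{\ast}$ is a rank. Let $B_n\uparrow B$, choose $G_n$ with
$B_n\setminus G_n\in\mathcal{N}$ and $b(G_n)\leq b^{\ast}(B_n)+2^{-n}\varepsilon$,
and put $H_n=G_1\cup\dots\cup G_n$. Since $b(H_n\cap G_{n+1})\geq b^{\ast}(B_n)$,
\[
b(H_{n+1})-b^{\ast}(B_{n+1})\leq b(H_n)-b^{\ast}(B_n)+2^{-n-1}\varepsilon.
\]
Hence $b^{\ast}(B)\leq b(\bigcup H_n)=\lim b(H_n)\leq\lim b^{\ast}(B_n)+\varepsilon$.
\end{proof}

\section{Capacities built from Baire category}

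Let $J$ and $I$ be finite sets and $D$ a countable discrete space. Put
\[
C=J^{\mathbb{N}},\qquad\Omega=I^{\mathbb{N}},\qquad K=D\times C\times\Omega,
\]
where $\mathbb{N}=\{1,2,\dots\}$, and denote the points of $K$ by $(d,\xi,\omega)$.
A \emph{cell of level $n$ over $d$} is obtained by fixing $d$ and the first $n$
coordinates of $\xi$ and of $\omega$. A subset of $K$ is \emph{negligible} if it
lies in $D\times M\times\Omega$ for some meagre set $M\subset C$.

\begin{definition}
A normalized rank on the compact open subsets of $K$ is admissible if, for each
$d$, every cell $Z$ over $d$ of sufficiently high level $n$ is spanned by each of
the sets $Z\cap\{\xi_{n+1}=j\}$, $j\in J$.
\end{definition}

\begin{lemma}\label{l2}
Every admissible rank $r$ extends to a normalized $\sigma$-rank on $\mathcal{B}(K)$
that vanishes on the negligible Borel sets.
\end{lemma}

\begin{proof}
For open $G$, let $b(G)$ be the supremum of $r$ over the compact open subsets of
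$G$. By compactness, $b$ is continuous along increasing sequences. Every open set
is an increasing union of compact open sets, so $b$ is submodular. Apply Lemma
\ref{l1} with the negligible sets. It remains to show that $b(G)\geq r(Z)$ when
$Z$ is compact open and $Z\setminus G\subset D\times M\times\Omega$ with $M$ meagre.

Write $Z$ as a finite union of cells of high level and let $Z_0$ be one of them.
By Baire's theorem, $Z_0$ meets $D\times\{\xi^0\}\times\Omega$ for some
$\xi^0\notin M$. The intersection is compact and lies in $G$. Hence $G$ contains
$Z_0\cap\{\xi_1=\xi_1^0,\dots,\xi_N=\xi_N^0\}$ for some $N$, and this set spans $Z_0$
by repeated use of admissibility. Thus $G$ contains a compact open set spanning $Z$.
\end{proof}

Every $\sigma$-coupling with such a rank inherits the spanning property in the limit.

\begin{lemma}\label{l3}
Let $g$ be a normalized $\sigma$-rank on $\mathcal{B}(K)$ vanishing on the negligible
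Borel sets, and let $h$ be a $\sigma$-coupling of $f$ and $g$, where $f$ is a
normalized rank on a finite set $X$. If the sets $D_n$ increase to $D$, then
\[
\lim_{n\to\infty}h\big(A\times D_n\times\{\xi_{n+1}=j\}\times\Omega\big)=f(A)
\quad\text{for all }A\subset X,\ j\in J.
\]
\end{lemma}

\begin{proof}
Every term is at most $f(A)$. Fix $N$ and $\varepsilon>0$. The function
$\varphi(O)=h(A\times D_N\times O\times\Omega)$ is a $\sigma$-rank on $\mathcal{B}(C)$
that vanishes on meagre sets. Enumerate the cylinders of $C$, and choose in the
$i$th one a subcylinder $O_i$ that minimizes $\varphi$ among its subcylinders up to
$2^{-i}\varepsilon$. Then $\varphi(O)\geq\varphi(O_i)-2^{-i}\varepsilon$ for every
nonempty open $O\subset O_i$.

The union of the $O_i$ is open and dense, so
$\varphi(O_1\cup\dots\cup O_m)\geq\varphi(C)-\varepsilon$ for some $m$. For large
$n$, the open set $\{\xi_{n+1}=j\}$ meets each of $O_1,\dots,O_m$, and Remark
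\ref{r1}$(a)$ gives $\varphi(\{\xi_{n+1}=j\})\geq\varphi(C)-2\varepsilon$. Therefore
the lower limit of our sequence is at least $h(A\times D_N\times C\times\Omega)$,
which tends to $f(A)$ as $N\to\infty$.
\end{proof}

\section{The existence of a supermodular transport plan}

\begin{theorem}\label{t1}
Let $X$ and $Y$ be compact metric spaces. The set $\Pi^{\ast}(\mu,\nu)$ is nonempty
for all $\mu\in\Ch(X)$ and $\nu\in\Ch(Y)$ if and only if both spaces are countable
or one of them has at most two points.

More precisely, if $X_0\subset X$ has three points and $Y$ is uncountable, then
there is $\nu\in\Ch(Y)$ such that $\Pi^{\ast}(\mu,\nu)=\emptyset$ for
\[
\mu(A)=\tfrac12\max\{|A\cap X_0|-1,\,0\}.
\]
\end{theorem}

The positive part is obtained by adapting the constructions of \cite{B1}.

\begin{proposition}\label{p1}
Let $\mu\in\Ch(X)$ and $\nu\in\Ch(Y)$. Then $\Pi^{\ast}(\mu,\nu)\neq\emptyset$ in each
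of the following cases:

$(a)$ $X$ has at most two points;

$(b)$ there are Borel probability measures $P\geq\mu$ and $Q\geq\nu$;

$(c)$ $X$ and $Y$ are countable.
\end{proposition}

\begin{proof}
Let $f,g$ be the conjugates of $\mu,\nu$, and denote the sections of
$Z\subset X\times Y$ by $Z_x\subset Y$ and $Z^y\subset X$.

$(a)$ The case of one point is trivial. For $X=\{1,2\}$ put $f_i=f(\{i\})$ and take
\[
h(Z)=(1-f_2)g(Z_1)+(1-f_1)g(Z_2)+(f_1+f_2-1)g(Z_1\cup Z_2).
\]

$(b)$ We have $P\leq f$ and $Q\leq g$. On the countable unions of Borel rectangles
define, following \cite[formula (3.1)]{B1},
\[
b(G)=\int_Y f(G^y)\,dQ(y)+\int_X\big(g(G_x)-Q(G_x)\big)\,dP(x).
\]
The integrands are nonnegative pointwise limits of simple functions. The function
$b$ is submodular and, by bounded convergence, continuous along increasing
sequences. Apply Lemma \ref{l1} with $\mathcal{N}=\{\emptyset\}$. If
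$G\supset A\times Y$, then $b(G)\geq f(A)=b(A\times Y)$, so
$b^{\ast}(A\times Y)=f(A)$. By Fubini's theorem the two factors play symmetric
roles in $b$, so $b^{\ast}(X\times B)=g(B)$ too.

$(c)$ Enumerate $X$ and put $P(\{x_n\})=f(\{x_n\}\mid\{x_1,\dots,x_{n-1}\})$. Then
$P\leq f$ by submodularity and $P(X)=1$ by continuity, so $P\geq\mu$. Do the same
on $Y$ and use $(b)$.
\end{proof}

The counterexample needs some preparation. The V\'{a}mos matroid lives on a set $V$
of eight points, divided into four pairs $\alpha,\beta,\gamma,\delta$. We write
unions by juxtaposition. Its rank is $v(S)=\min\{|S|,4\}$, except that
\[
v(\alpha\beta)=v(\alpha\gamma)=v(\alpha\delta)=v(\beta\gamma)=v(\beta\delta)=3.
\]
We substitute this matroid into itself. Let $\rho_0$ be the normalized rank on one
point. For $T\subset V\times V^n$ put $\rho_{n+1}(T)=\frac14\mathbb{E}\,v(R)$, where
the random set $R\subset V$ contains each $y$ independently with probability
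$\rho_n(T_y)$. The expectation is affine and nondecreasing in each probability, and
its mixed second derivatives are nonpositive. Hence every $\rho_n$ is a normalized
rank. (This closure property is well known; see \cite{R}.)

Let $W=V^{20}$ and $\rho=\rho_{20}$, and let $W_s$ be the set of words in $W$
beginning with $s$. For a word $s$ of length $l<20$ we have
\begin{equation}\label{tree}
\rho\Big(\bigcup_{y\in S}W_{sy}\Big)=4^{-l-1}v(S)\quad\text{for all }S\subset V.
\end{equation}
Let $J$ be the set of all subsets of $W$, $q=|J|+1$ and $L=J\times\{+,-\}$. The points
of $L$ are denoted by $j^+$ and $j^-$.

Let now $r$ be any normalized rank on a finite set $E$, and put
$E'=(E\times L)\sqcup W$. For $S\subset E\times L$ let
\[
P_j=\{x:(x,j^+)\in S\},\quad P=\bigcup_{j}P_j,\quad
Q_j=\{x:(x,j^-)\in S\}\cup\bigcup_{i\neq j}P_i,
\]
and for $T\subset W$ define
\begin{equation}\label{ext}
q\,r'(S\cup T)=r(P)+(1-r(P))\rho(T)
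+\sum_{j\in J}\big[r(Q_j)+\rho(T\mid j)\,r(P_j\mid Q_j)\big].
\end{equation}

\begin{lemma}\label{l4}
The function $r'$ is a normalized rank on $E'$, and
$r'(A\times L)=r'(A\times\{j^+,j^-\})=r(A)$ for all $A\subset E$ and $j\in J$.
\end{lemma}

\begin{proof}
The stated values, and $r'(E')=1$, are read from (\ref{ext}). For fixed $T$, the
right-hand side is a constant plus a nonnegative combination of $r(P)$, $r(Q_j)$ and
$r(P_j\cup Q_j)$, so it is increasing and submodular in $S$. For fixed $S$, it is a
constant plus a nonnegative combination of $\rho(T)$ and $\rho(T\mid j)$, so it is
increasing and submodular in $T$. It remains to check that the gain from adding a
point $w$ to $T$ is nonincreasing in $S$. This gain is
\[
(1-r(P))\Delta+\sum_j\Delta_j\,r(P_j\mid Q_j),
\]
where $\Delta=\rho(\{w\}\mid T)\geq\Delta_j=\rho(\{w\}\mid T\cup j)\geq0$.
Adding $(x,i^-)$ to $S$ only enlarges $Q_i$, which cannot increase the gain. Adding
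$(x,i^+)$ does not increase the summands with $j\neq i$. It increases the $i$th
summand by $\Delta_i\,r(\{x\}\mid P_i\cup Q_i)$ and decreases the first term by
$\Delta\,r(\{x\}\mid P)$, which is at least as much, since $P\subset P_i\cup Q_i$.
\end{proof}

Starting with the normalized rank $r_0$ on $E_0=\{\ast\}$, define $E_{n+1}=E_n'$ and
$r_{n+1}=r_n'$. On $E_1=L\sqcup W$ we have, for $T\subset W$,
\begin{equation}\label{values}
q\,r_1(T)=\rho(T),\qquad q\,r_1(\{j^+\}\cup T)=q-1+\rho(T\mid j),\qquad
q\,r_1(\{j^-\})=1.
\end{equation}

\begin{lemma}\label{l5}
Let $X_0=\{1,2,3\}$ and $f(A)=\frac12\min\{|A|,2\}$. No coupling $k$ of $f$ and $r_1$
satisfies $k(\{i\}\times\{j^+,j^-\})=\frac12$ for all $i\in X_0$ and $j\in J$.
\end{lemma}

\begin{proof}
Suppose that $k$ is such a coupling. For $S\subset E_1$ write $S_i=\{i\}\times S$ and
$k_i(S)=k(S_i)$. Any two of the three rows are independent, so
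\begin{equation}\label{rows}
k_i(S)+k_l(S)=k(S_i\cup S_l)\leq r_1(S)\quad\text{for }i\neq l.
\end{equation}
Add these inequalities for $S=\{j^+\}$ and $S=\{j^-\}$. The left side is at least $1$
by hypothesis, and the right side is $1$. Thus, for $a=\{j^+\}$,
\[
k_i(a)+k_l(a)=r_1(a)=r_1(a\cup j).
\]
It follows that $k_i(a)$ does not depend on $i$, that $a_i\cup a_l$ spans
$X_0\times a$, and, by (\ref{rows}) for $S=a\cup j$, that $a_i$ spans $\{i\}\times j$.

Fix a word $s$ of length less than $20$, put $e=W_s$, and identify each $S\subset V$
with $\bigcup_{y\in S}W_{sy}$. Let $a=\{\alpha^+\}$ and $b=\{\beta^+\}$. Any two of the
sets $(ab)_i$ span $X_0\times ab$, so all three have the same rank $m$. As in the
work on tensor products \cite{P,B2}, we use $z=a_2\cup b_3$ as a substitute for an
intersection of $a$ and $b$. For $S\subset E_1$ put
\[
\varphi(S)=k(z\mid S_1),\qquad F(S)=k(z\cup S_1)=k_1(S)+\varphi(S).
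\]
The function $\varphi$ is nonincreasing, and
\begin{equation}\label{phi}
\varphi(S)=m\quad\text{if }S\supset a\text{ or }S\supset b.
\end{equation}
Indeed, $z$ is spanned by $S_1\cup(ab)_3$ in the first case and by $S_1\cup(ab)_2$ in
the second, so $\varphi(S)\leq m$. On the other hand, the first row together with $z$
spans $(ab)_2$, so $\varphi(E_1)\geq m$.

Since $F(\emptyset)=k_1(a)+k_1(b)$, formula (\ref{phi}) shows that $a$ and $b$ are
independent for the rank $F-F(\emptyset)$. They span $\alpha$ and $\beta$
respectively, so $F(\alpha)+F(\beta)=F(\alpha\beta)+F(\emptyset)$. Add to this the
submodular inequalities
\begin{gather*}
F(\gamma)+F(\alpha\beta\gamma)\leq F(\alpha\gamma)+F(\beta\gamma),\qquad
F(\delta)+F(\alpha\beta\delta)\leq F(\alpha\delta)+F(\beta\delta),\\
F(\emptyset)+F(\gamma\delta)\leq F(\gamma)+F(\delta).
\end{gather*}
The result is Ingleton's inequality,
\begin{equation}\label{ing}
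\sum_{S\in\mathcal{L}}F(S)\leq\sum_{S\in\mathcal{R}}F(S),
\end{equation}
where $\mathcal{L}=\{\alpha,\beta,\gamma\delta,\alpha\beta\gamma,\alpha\beta\delta\}$ and
$\mathcal{R}=\{\alpha\beta,\alpha\gamma,\alpha\delta,\beta\gamma,\beta\delta\}$.

We next pass from $F$ to $k_1$. Let $\tau\subset V$ consist of one point of $\gamma$
and one of $\delta$. By (\ref{tree}) and (\ref{values}), the sets $\tau$ and $a\alpha$
are independent for $r_1$. By Remark \ref{r1}$(a)$, sets independent for $r_1$ are
independent for each $k_i$. Submodularity and (\ref{phi}) now give
\[
F(e)-F(\alpha)\geq F(ae)-F(a\alpha)=k_1(e\mid a\alpha)\geq k_1(\tau).
\]
In other words, $\varphi(\alpha)-\varphi(e)\leq k_1(e)-k_1(\alpha)-k_1(\tau)$, and the
same holds for $\beta$. We have $\varphi\geq\varphi(e)$ on $\mathcal{L}$, while three
members of $\mathcal{R}$ contain $\alpha$ and the other two contain $\beta$. Thus
(\ref{ing}) yields, for $\psi=k_1$,
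\begin{equation}\label{ing2}
\sum_{S\in\mathcal{L}}\psi(S)\leq\sum_{S\in\mathcal{R}}\psi(S)
+5\psi(e)-3\psi(\alpha)-2\psi(\beta)-5\psi(\tau).
\end{equation}
The rows play symmetric roles, so (\ref{ing2}) also holds for $\psi=k_1+k_2+k_3$,
which we use from now on.

Put $\lambda=\min_{y\in V}\psi(W_{sy})$ and $\Lambda=\psi(e)-4\lambda$. For $S\subset V$,
\[
v(S)\lambda\leq\psi(S)\leq v(S)\lambda+\Lambda.
\]
The lower bound holds because $S$ contains $v(S)$ independent points. The upper bound
holds because there are $4-v(S)$ further points which, together with the set $S$,
form an independent family. The sum of $v$ is $16$ over $\mathcal{L}$ and $15$ over
$\mathcal{R}$. Hence (\ref{ing2}) gives $16\lambda\leq15\lambda+10\Lambda$, that is,
\[
\min_{y\in V}\psi(W_{sy})\leq\tfrac{10}{41}\,\psi(W_s).
\]
Applying this twenty times we find $w\in W$ with
$\psi(\{w\})\leq(10/41)^{20}\psi(W)$. But $\psi(\{w\})\geq r_1(\{w\})=4^{-20}/q$ by
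subadditivity, and $\psi(W)\leq3/(2q)$ by (\ref{rows}). So $(1+1/40)^{20}\leq3/2$,
contrary to the strict Bernoulli inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Proposition \ref{p1} and symmetry, it suffices to prove the second assertion. We use
Section 3 with the above $J$, with $I=\{+,-\}$ and with
\[
D=\{\ast\}\cup(\mathbb{N}\times W),\qquad D_n=\{\ast\}\cup(\{1,\dots,n\}\times W).
\]
Define surjections $p_n:D_n\times C\times\Omega\to E_n$ by $p_0=\ast$ and
\[
p_{n+1}(d,\xi,\omega)=
\begin{cases}
\big(p_n(d,\xi,\omega),(\xi_{n+1},\omega_{n+1})\big)&\text{if }d\in D_n,\\
w&\text{if }d=(n+1,w).
\end{cases}
\]
A compact open set $Z\subset K$ is, for large $n$, a union of cells of level $n$ over
points of $D_n$. For such $n$,
\[
p_{n+1}(Z)=p_n(Z)\times L,\qquad
p_{n+1}(Z\cap\{\xi_{n+1}=j\})=p_n(Z)\times\{j^+,j^-\}.
\]
By Lemma \ref{l4}, $r(Z)=r_n(p_n(Z))$ does not depend on $n$ and defines an admissible
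rank. Let $g$ be its extension from Lemma \ref{l2}.

Suppose that $h$ is a $\sigma$-coupling of the rank $f$ of Lemma \ref{l5} and $g$. Let
$\theta_n:D_{n+1}\times C\times\Omega\to E_1$ be $p_{n+1}$ followed by the map that
projects $E_n\times L$ onto $L$ and fixes $W$. For $B\subset E_1$,
\[
g(\theta_n^{-1}(B))=r_{n+1}\big((E_n\times(B\cap L))\cup(B\cap W)\big)=r_1(B),
\]
because the sets $P_j,Q_j$ in (\ref{ext}) are then empty or equal to $E_n$. Consider
the ranks $Z\mapsto h((\mathrm{id}\times\theta_n)^{-1}(Z))$ on the finite set
$X_0\times E_1$, and let $k$ be the limit of a subsequence. Then
$k(X_0\times B)=r_1(B)$ and $k(A\times E_1)\leq f(A)$, while Lemma \ref{l3} gives
$k(A\times\{j^+,j^-\})=f(A)$. This contradicts Lemma \ref{l5}.

Finally, $K$ and $Y$ are uncountable Polish spaces, hence Borel isomorphic by
Kuratowski's theorem. Carry $g$ to $Y$ and let $\nu$ be its conjugate. Any member of
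$\Pi^{\ast}(\mu,\nu)$ would yield a $\sigma$-coupling of $f$ and $g$, by conjugation
and push-forward under a Borel retraction of $X$ onto $X_0$.
\end{proof}

\section{A segment of capacities without transport plans}

The preceding example is built on a matroid that is not linear. Linear algebra
provides a different obstruction: if one mixes dimensions over two fields, a plan may
be forced to preserve the proportions of the mixture.

\begin{theorem}\label{t2}
For every uncountable compact metric space $Y$ there are $\nu_0,\nu_1\in\Ch(Y)$, equal
on all closed sets, such that the capacities $\nu_t=(1-t)\nu_0+t\nu_1$ satisfy
\[
\Pi^{\ast}(\nu_s,\nu_t)=\emptyset\quad\text{for all distinct }s,t\in[0,1].
\]
\end{theorem}

\begin{proof}
Let $E\subset\mathbb{Z}^3$ consist of the seven nonzero $0$--$1$ vectors and
$u=e_1+2e_2+e_3$. Put $m=e_1+e_3$ and $w=e_1+e_2+e_3$. For $A\subset E$ let
\[
R_t(A)=(1-t)\operatorname{rank}_{\mathbb{Q}}A+t\operatorname{rank}_{\mathbb{F}_2}A.
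\]
Every point has rank $1$, and $R_t(\{m,u\})=2-t$. By a \emph{basis} we mean a triple of
determinant $\pm1$.

In Section 3 take $D$ to be a point, $I=\{1,2,3\}$, and $J$ the set of ordered bases
contained in $E$. Let $\zeta_n:K\to E$ select the $\omega_n$th vector of the basis
$\xi_n$. For a field $\mathbb{F}$ and a union $Z$ of cells of level $n$ put
\[
r_{\mathbb{F}}(Z)=3^{-n}\dim\operatorname{span}_{\mathbb{F}}
\{\zeta_1(z)\otimes\dots\otimes\zeta_n(z):z\in Z\}.
\]
Since each basis spans $\mathbb{F}^3$, this does not depend on $n$ and is an admissible
rank, equal to $1$ on $O\times\Omega$ for every cylinder $O\subset C$. Let
$g_{\mathbb{F}}$ be its extension and $g_t=(1-t)g_{\mathbb{Q}}+tg_{\mathbb{F}_2}$. Every
$\zeta_n$ pushes $g_t$ forward to $R_t/3$.

Suppose that $g_s$ and $g_t$ have a $\sigma$-coupling. Push it forward by
$\zeta_1\times\zeta_{n+1}$, multiply by $9$ and pass to the limit along a subsequence.
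We obtain a rank $\kappa$ on $E\times E$ with $\kappa(A\times E)=3R_s(A)$ and
$\kappa(E\times B)=3R_t(B)$. Lemma \ref{l3}, applied to the push-forward by
$\zeta_1\times\mathrm{id}$, gives $\kappa(A\times B)=3R_s(A)$ for every basis $B$. The
three columns indexed by a basis are independent, so
\[
\sum_{y\in B}\kappa(A\times\{y\})=3R_s(A).
\]
A vector whose $i$th coordinate is $1$ can replace $e_i$ in the standard basis. Every
vector in $E$ has such a coordinate and $w$ has three. Hence $\kappa(A\times\{y\})$ does
not depend on $y$, which proves the first of the formulas
\begin{equation}\label{tensor}
\kappa(A\times\{y\})=R_s(A),\qquad\kappa(\{x\}\times B)=R_t(B)\qquad(A,B\subset E).
\end{equation}
The first formula shows that, for a basis $A$ and any $B$, the set $A\times B$ spans
$E\times B$. The second now follows by the same argument with the factors interchanged.
In particular, $A\times B$ spans $(x,y)$ whenever $x$ and $y$ are integer combinations
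of $A$ and of $B$ respectively.

Write $\Delta(A)=\{(x,x):x\in A\}$. We claim that $\kappa(\Delta(E))=6$. Identify each
vector with its negative, and let $a_1,a_2,a_3$ be a basis whose seven nonempty sums lie
in $E$. Put $z_{il}=(a_i,a_l)$ and $a=a_1+a_2+a_3$, and let $H$ be the diagonal of the six
sums other than $a$. For $i\neq l$, the set $H\cup\{z_{il}\}$ spans successively
\begin{equation}\label{flip}
(a_i,a_i+a_l),\qquad(a_l,a_i+a_l),\qquad z_{li};
\end{equation}
only the diagonal points of $a_i$, $a_l$ and $a_i+a_l$ are used here. So the nine points
of $H\cup\{z_{12},z_{13},z_{23}\}$ span $E\times E$ and are independent. Moreover, $H$
together with any two of $z_{12},z_{13},z_{23}$ spans $\{a_i,a-a_i\}^2$, where $i$ is
their common index, and hence spans $(a,a)$. Two applications of Remark \ref{r1}$(b)$
show that $H$ spans $(a,a)$. The bases $(e_1,e_2,e_3)$ and $(e_1+e_2,-e_2,e_2+e_3)$ thus
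give
\[
\kappa(\Delta(E\setminus\{u\}))=\kappa(\Delta(E\setminus\{m\}))=6.
\]
From now on $z_{il}=(e_i,e_l)$. The set $\Delta(E\setminus\{m,u\})$ together with
$z_{12},z_{13},z_{23}$ spans $z_{21}$ and $z_{32}$ by (\ref{flip}), then $(e_1,w)$ and
$(e_2,w)$, then $(e_3,w)$, and finally $z_{31}$. Therefore $\Delta(E\setminus\{m,u\})$ has
rank $6$ too. It spans $(m,m)$ and $(u,u)$, and the claim follows.

Let $T=\{m\}\times E$, a set of rank $3$. The set $\Delta(E)\cup T\cup\{z_{12}\}$ spans
$z_{31}$ and $z_{32}$, hence everything by (\ref{flip}). So $\kappa(\Delta(E)\cup T)\geq8$.
Also $\kappa((E\times\{u\})\cup T)\geq5$, because the columns indexed by $u,e_2,e_3$ are
independent. Remark \ref{r1}$(b)$, used with $S=\Delta(E)$ and with $S=E\times\{u\}$, gives
\[
\kappa\big((u,u)\mid(m,m)\big)=\kappa\big((u,u)\mid T\big)
=\kappa\big((u,u)\mid(m,u)\big)=1-s,
\]
the last step by (\ref{tensor}). Interchanging the factors, we find that the same number
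equals $1-t$. Thus $s=t$.

It remains to transfer the example to $Y$. Fix a Cantor set $Y_0\subset Y$. Choose
inductively disjoint Cantor sets $Y_1,Y_2,\dots$, nowhere dense in $Y_0$, one in each
member of a countable base of $Y_0$. Partition $C$ into Borel sets $O_1,O_2,\dots$ with
nonempty interiors, and map $O_n\times\Omega$ onto $Y_n$ by a Borel isomorphism. Let
$\nu_t$ be the conjugate of the push-forward of $g_t$. Our map $K\to Y$ has a Borel left
inverse, so $\Pi^{\ast}(\nu_s,\nu_t)=\emptyset$ for $s\neq t$. Since
$g_t(O_n\times\Omega)=1$, a closed set has $\nu_t$-capacity $1$ if it contains $Y_0$ and
$0$ otherwise.
\end{proof}

Lebesgue measure on $[0,1]$ can be pushed forward to every Borel probability measure on
$Y$. The situation in $\Ch(Y)$ is the opposite.

\begin{corollary}
An upper continuous supermodular capacity, on any measurable space, can be pushed forward
to at most one of the capacities $\nu_t$ of Theorem \ref{t2}.
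\end{corollary}

\begin{proof}
If $T$ and $T'$ push it forward to $\nu_s$ and $\nu_t$, then $(T,T')$ pushes it forward to
a member of $\Pi^{\ast}(\nu_s,\nu_t)$.
\end{proof}

\section{The attainment of the optimal cost}

\begin{theorem}\label{t3}
For compact metric spaces $X$ and $Y$ the following are equivalent:

$(a)$ for every continuous $c:X\times Y\to[0,\infty)$ and all $\mu\in\Ch(X)$,
$\nu\in\Ch(Y)$ with $\Pi^{\ast}(\mu,\nu)\neq\emptyset$, the cost attains its infimum on
$\Pi^{\ast}(\mu,\nu)$;

$(b)$ both spaces are finite or one of them is a singleton.
\end{theorem}

\begin{proof}
If both spaces are finite, we are minimizing a linear function on a polytope. If one is a
singleton, the plan is unique. So $(b)$ implies $(a)$.

If $(b)$ fails, we may assume that $X$ contains distinct points $x_1,x_2$ and that $Y$
contains a sequence of distinct points converging to a further point $y_\infty$. Cut the
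sequence into consecutive blocks $I_1,I_2,\dots$ with $|I_n|=2^n$, and let
$T_N=\bigcup_{n\geq N}I_n$. Put
\[
m(B)=\sum_{n\geq1}\frac{|B\cap I_n|}{2^{n+1}},\qquad
p(B)=\sum_{n\geq1}\frac{\min\{|B\cap I_n|,1\}}{2^{n+1}},\qquad
g=\min\{m,\tfrac12+p\}.
\]
Here $m$ is an infinite measure and $p$ is a $\sigma$-rank. Since $p\leq m$, we have
$m(B\cap B')+p(B\cup B')\leq m(B)+p(B')$, which settles the only nontrivial case of the
submodularity of $g$. Thus $g$ is a normalized $\sigma$-rank, and
$g(T_N)=\frac12+2^{-N}$. Let $f(A)$ be $1$ if $x_2\in A$, $\frac12$ if $x_1\in A$ and
$x_2\notin A$, and $0$ otherwise. Let $\mu,\nu$ be the conjugates of $f,g$.

By Tietze's theorem there is a continuous $c:X\times Y\to[0,1]$ equal to $1$ on
$\{x_2\}\times T_1$ and to $2^{-n}$ on $\{x_1\}\times I_n$. The conjugate $h$ of any
$\pi\in\Pi^{\ast}(\mu,\nu)$ vanishes outside $\{x_1,x_2\}\times T_1$, so
\begin{equation}\label{cost}
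\Cost(\pi)=1-\sum_{N\geq1}2^{-N}h(\{x_1\}\times T_N)\geq1-f(\{x_1\})=\tfrac12.
\end{equation}
With $\lambda_M=1/(2g(T_M))$, the formula
\[
h_M(Z)=\lambda_M\,g\big(Z_{x_2}\cup(Z_{x_1}\cap T_M)\big)+(1-\lambda_M)\,g(Z_{x_2})
\]
defines a $\sigma$-coupling of $f$ and $g$, and $h_M(\{x_1\}\times T_N)\geq\lambda_M/2$ for
all $N$. Since $\lambda_M\to1$, the infimum of the cost is $\frac12$.

Suppose that equality holds in (\ref{cost}). Then each $\{x_1\}\times T_N$ spans
$\{x_1\}\times Y$. For $y\in I_n$, the sets $\{y\}$ and $T_{n+1}$ are independent for $g$.
Hence $\{(x_1,y)\}$ is both independent of $\{x_1\}\times T_{n+1}$ and spanned by it, so
its rank is $0$. Subadditivity and continuity give $h(\{x_1\}\times T_1)=0$, whereas this
number equals $\frac12$.
\end{proof}

\begin{remark}
The compactness argument in \cite{GN} identifies a capacity with its Choquet integral on
continuous functions. That functional depends only on the values on closed sets, so the
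argument controls the marginals of a limit only on such sets. For instance, all the
capacities $\nu_t$ of Theorem \ref{t2} define the same functional. Our results concern the
problem as it is posed in \cite{GN}, with the marginals prescribed on all Borel sets. They
say nothing against a version restricted to regular capacities.
\end{remark}

\begin{remark}
Supermodularity of the plans is essential in Theorems \ref{t1}--\ref{t3}. Without it there
is a smallest plan, as in the finite case \cite[Theorem 4.10]{GSZ}:
\[
\pi(Z)=\max\Big\{\sup_{A\times Y\subset Z}\mu(A),\ \sup_{X\times B\subset Z}\nu(B)\Big\},
\]
with $A$ and $B$ Borel. It is upper continuous when $\mu$ and $\nu$ are. Indeed, if
$Z_n\downarrow Z$ and $A_n\times Y\subset Z_n$, then $A=\limsup A_n$ satisfies
$A\times Y\subset Z$ and $\mu(A)\geq\limsup\mu(A_n)$, and similarly for $\nu$. This plan is
optimal for every cost, so Theorem $2$ of \cite{GN} remains valid.
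\end{remark}

\end{document}
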